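# A Sharp Optimality Threshold for Nonsmooth Trust Region Algorithms Based on Goldstein Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of finding a Goldstein $(\delta,\varepsilon)$-stationary point of an $L$-Lipschitz function with initial gap $F$, when a query returns the function on a ball of radius $\delta$ and the Goldstein subdifferentials of all radii. Let $\varepsilon\le L$, $T=F/(\delta\varepsilon)\ge1$ and $\xi=(\varepsilon/L)^2\ln T$. With a suitable iteration function, the trust region algorithm of Yang and Li needs $O(T)$ queries. We prove that, in a dimension polynomial in $T$, every randomized method needs $cTe^{-C\xi}$ queries in the worst case, where $c,C>0$ are absolute constants. We also give an extrapolation method that needs at most $48\,T\,2^{-\xi^{1/3}/8}$ queries in every dimension. Thus $T$ is the optimal dimension-free order exactly when $\xi$ stays bounded.

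*Key words:* Trust region method, Iteration function, Goldstein subdifferential, Oracle complexity, Lower bound.

## 1. Introduction

A trust region method for a nonsmooth problem replaces the linear part of its model by an iteration function $\varphi(x,s)$. Global convergence was proved by Y. Yuan [2] for composite functions, by L. Qi and J. Sun [3] for unconstrained Lipschitz problems, and by J.M. Martínez and A.C. Moretti [4] under linear constraints. Y.F. Yang and D.H. Li [1] treated the problem

$$\min\{f(x):x\in\Omega\},\tag{1}$$

with $\Omega\subseteq R^n$ closed and convex. Their theory gives no rate, and it leaves both $\varphi$ and the model matrices largely free. In particular, $\varphi(x,\cdot)$ may use information from points far from $x$. For example, the models in [5] and [6] are based on Goldstein subdifferentials [7], which collect the subgradients in a whole ball.

We ask how much speed this freedom can buy. Let $f$ be $L$-Lipschitz with initial gap at most $F$. We let one query return $f$ on a ball of radius $\delta$, together with the Goldstein subdifferentials of every radius. Put

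$$T=\frac{F}{\delta\varepsilon},\qquad \kappa=\frac L\varepsilon,\qquad \xi=\frac{\ln T}{\kappa^2},\tag{2}$$

and assume $T,\kappa\ge1$. Like Goldstein's method [7], the algorithm of [1] can reach a $(\delta,\varepsilon)$-stationary point in $O(T)$ queries. We prove that the dimension-free randomized query complexity $N^*$ satisfies

$$c\,T\,e^{-C\xi}\ \le\ N^*\ \le\ 48\,T\,2^{-\xi^{1/3}/8}.\tag{3}$$

So if $\ln T=O(\kappa^2)$, no iteration function, matrices or step rule computed from this information can improve the order $T$. If $\ln T/\kappa^2\to\infty$, the order can be improved.

S. Kong and A.S. Lewis [8] studied an oracle that returns the shortest Goldstein subgradient of a chosen radius, and obtained upper bounds. The lower bounds known to us concern local oracles, such as function values and gradients. With those, randomized methods need $O(\kappa^2T)$ evaluations [9], [10]. G. Kornowski and O. Shamir [11] gave lower bounds for randomized methods that are logarithmic in $1/\delta$. Kornowski [12] recently obtained a lower bound of order $\kappa^2T$ for zero-respecting first order algorithms. For deterministic local methods there are bounds exponential in the dimension [13], [14]. None of these lower bounds applies to our oracle, which supplies a descent step in one query.

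Rescaling the smooth chain of Y. Carmon et al. [15], by the reduction used in [16] and [17], gives a lower bound of order $T$ for local oracles. That chain has Lipschitz constant of order $\varepsilon\sqrt T$, so it requires $T=O(\kappa^2)$. Our lower bound allows the nonlocal oracle and extends this range to $T\le\exp(O(\kappa^2))$, which is the largest possible. Our upper bound also improves the first order bound $O(\kappa^2T)$ when $\xi\to\infty$.

There are some limitations. The two sides of (3) do not match when $\xi$ is large, and our constant $C$ is very large. The lower bound needs a high dimension. It does not cover iteration functions that use an explicit composite representation of $f$.

Section 2 fixes the query model and describes the two algorithms. Section 3 proves (3) and draws the consequences.

## 2. Algorithms and Basic Assumptions

All norms are Euclidean, $B(x,r)$ is a closed ball, and $(\cdot)_+$ is the componentwise positive part. We write $\partial f$ for the Clarke subdifferential and

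$$\partial_rf(x)=\operatorname{conv}\bigcup_{y\in B(x,r)}\partial f(y),\qquad r\ge0,$$

for the Goldstein subdifferential. We use the sum, maximum and chain rules of [18, Section 2.3]. We also use the fact that $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$ outside any prescribed null set [18, Theorem 2.5.1].

Given $\Omega$ and $x_0\in\Omega$, we call $f:R^n\to R$ *admissible* if it is $L$-Lipschitz, its level sets in $\Omega$ are bounded, and $f(x_0)-\inf_\Omega f\le F$. We keep the notation (2), with $T,\kappa\ge1$.

**Definition 1.** *A point $x\in\Omega$ is $(\delta,\varepsilon)$-stationary, or briefly stationary, if*

$$\max_{v\in\partial_\delta f(x)}\langle v,s\rangle\ge-\delta\varepsilon\quad\text{whenever }\|s\|\le\delta,\ x+s\in\Omega.$$

For $\Omega=R^n$ this is the usual condition $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

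**Definition 2.** *A query at $x$ returns the restriction of $f$ to $B(x,\delta)$ and the sets $\partial_rf(x)$ for all $r\ge0$. A method knows $\Omega,x_0,L,F,\delta,\varepsilon$, and chooses each query point as a measurable function of the earlier answers and a random seed. The complexity $N^*$ is the least $N$ with the following property: for every $n$, $\Omega$ and $x_0$ there is a method which, for each admissible $f$, queries a stationary point within $N$ queries with probability at least $1/2$.*

The convergence theorems of [1] require four properties of $\varphi$.

**A1.** $\varphi(x,\cdot)$ is lower semicontinuous and vanishes at $0$.

**A2.** $\varphi(x,ts)\le t\varphi(x,s)$ for feasible steps $s$ and $0\le t\le1$.

**A3.** $f(x_k+s_k)-f(x_k)\le\varphi(x_k,s_k)+o(\|s_k\|)$ when $x_k$ converges and $s_k\to0$.

**A4.** $\varphi(\cdot,s)$ is upper semicontinuous for all small $s$.

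Let $0<c_0\le1$, $0<c_2\le c_1<1$ and $0<c_3<1<c_4$. Let $\Delta_0$ be the diameter of a bounded open set containing the initial level set.

**Algorithm 1** (Yang and Li [1]). For $k=0,1,\dots$:

Step 1. Select a symmetric $B_k$ and $M_k\ge\|B_k\|$. Let $Q_k^*$ be the minimum of $\varphi(x_k,s)+\frac12M_k\|s\|^2$ over $\|s\|\le\Delta_k$, $x_k+s\in\Omega$. Terminate if $Q_k^*=0$.

Step 2. In the same set, find $s_k$ with $\Phi_k:=\varphi(x_k,s_k)+\frac12\langle s_k,B_ks_k\rangle\le c_0Q_k^*$.

Step 3. Put $r_k=(f(x_k+s_k)-f(x_k))/\Phi_k$. If $r_k\le c_2$, keep $x_k$ and multiply the radius by $c_3$. Otherwise move to $x_k+s_k$, keeping the radius if $r_k\le c_1$ and replacing it by $\min\{c_4\Delta_k,\Delta_0\}$ if $r_k>c_1$.

Suppose that $\varphi(x_k,\cdot)$, $B_k$, $M_k$ and $s_k$ are computed from the answers at $x_0$ and at the earlier trial points. Then Algorithm 1 is a method in the sense of Definition 2, and $x_k$ is among its first $k+1$ queries. This covers Clarke's directional derivative, the support function of any $\partial_rf(x)$, and the averaged version

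$$\varphi(x,s)=\int_0^1\max\{\langle v,s\rangle:v\in\partial_{t\|s\|}f(x)\}\,dt.\tag{4}$$

The first lemma is Goldstein's descent argument [7] in this setting.

**Lemma 1.** *For admissible $f$, the function (4) satisfies A1–A4. If Algorithm 1 uses it with $B_k=0$, $M_k=0$ and $\Delta_0\ge\delta$, then some $x_k$ with $k\le T/c_0$ is stationary.*

*Proof.* Let $\sigma_x(r,\cdot)$ be the support function of $\partial_rf(x)$. It is $L$-Lipschitz and is nondecreasing in $r$. For $s\ne0$,

$$\varphi(x,s)=\int_0^{\|s\|}\sigma_x(r,s/\|s\|)\,dr.$$

This gives A2 and the continuity of $\varphi(x,\cdot)$, hence A1. The inclusion $\partial_rf(y)\subseteq\partial_{r+\|x-y\|}f(x)$ gives $\varphi(y,s)\le\varphi(x,s)+2L\|x-y\|$, hence A4. Integrating the derivative of $t\mapsto f(x+ts)$ gives

$$f(x+s)-f(x)\le\varphi(x,s)\le\sigma_x(\|s\|,s),\tag{5}$$

hence A3.

With $B_k=0$, (5) implies $r_k\ge1$, so all steps are accepted and $\Delta_k=\Delta_0$. If $x_k$ is not stationary, then $Q_k^*<-\delta\varepsilon$, and $f$ decreases by more than $c_0\delta\varepsilon$. The total decrease is at most $F$. ∎

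To go faster, we shall replace some descent steps by extrapolation.

**Definition 3.** *A $(\rho,\sigma,W)$-procedure takes any $x\in\Omega$ and makes at most $W$ queries. It either halts after querying a stationary point, or returns $y\in\Omega$ with $\|y-x\|\le\rho$ and $f(y)\le f(x)-\sigma\rho$.*

Let $P$ be such a procedure, let $\eta>0$, and let $\Pi$ be the projection onto $\Omega$. The following recursion returns a point and the number of calls made to $P$. The whole computation halts as soon as $P$ halts.

**Algorithm 2.** Put $E_0(x)=(P(x),1)$. For $j\ge1$, compute $E_j(x)$ as follows.

Step 1. Compute $(y,N_1)=E_{j-1}(x)$ and put $y'=\Pi(2y-x)$.

Step 2. If $f(y')\le f(x)-\big((\sigma-\eta)2^j+\eta N_1\big)\rho$, return $(y',N_1)$.

Step 3. Otherwise compute $(y'',N_2)=E_{j-1}(y)$ and return $(y'',N_1+N_2)$.

A failed extrapolation forces the path to bend, and the parallelogram law limits the number of scales on which it can bend. This use of the law is familiar from distortion bounds for Euclidean embeddings, such as [19].

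**Lemma 2.** *Let $W\ge8$, $0<\eta\le L$, and let $h\ge160L^2/\eta^2$ be an integer. Then $E_h$ is a $(2^h\rho,\ \sigma-\eta,\ 2^{h-1}W)$-procedure.*

*Proof.* Put $\lambda=\eta^2/(8L^2)$. We show by induction that if $E_j(x)$ returns $(x+s,N)$, then $\|s\|\le2^j\rho$ and

$$f(x+s)\le f(x)-\big((\sigma-\eta)2^j+\eta N\big)\rho,\tag{6}$$

$$\|s\|^2/\rho^2+\lambda(j+2)N^2\le(1+2\lambda)4^j.\tag{7}$$

The case $j=0$ is clear. The length bound and (6) pass from $j-1$ to $j$ by construction, since $\Pi$ is nonexpansive.

For (7), put $s_1=y-x$. If Step 2 returns, then $\|s\|\le2\|s_1\|$ and $N=N_1$, and (7) follows from $j+2\le4(j+1)$.

Otherwise put $s_2=y''-y$. The failed test and (6) give

$$\eta N_2\rho<f(y')-f(y'')\le L\|2y-x-y''\|=L\|s_1-s_2\|.$$

By the parallelogram law and the induction hypothesis,

$$\|s_1+s_2\|^2/\rho^2\le(1+2\lambda)4^j-\lambda\big[2(j+1)(N_1^2+N_2^2)+8N_2^2\big].$$

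The bracket minus $(j+2)(N_1+N_2)^2$ equals

$$jN_1^2-2(j+2)N_1N_2+(j+8)N_2^2.$$

This is nonnegative because $j(j+8)\ge(j+2)^2$ for $j\ge1$. So (7) holds.

Since $\lambda\le1/8$, a completed call of $E_j$ uses $P$ at most $2^j\sqrt{5/(4\lambda(j+2))}$ times. For $j=h$ this is at most $2^h/4$, because $\lambda h\ge20$.

If $E_h$ halts, its work consists of one halting call of $P$ and at most one maximal completed call of $E_j$ for each $j<h$. For $j\ge3h/4$, such a call uses $P$ at most $2^j/\sqrt{12}$ times. For smaller $j$ it uses $P$ at most $2^j$ times. As $h\ge160$, the total is at most $2^h/\sqrt{12}+2^{3h/4+1}\le2^h/3$.

There are fewer than $2^h$ extrapolated points $y'$, each costing one query. The value $f(x)$ costs at most one more query per call of $P$, since every input $x$ is also an input of $P$. In either case the number of queries is at most $2^h(W+1)/3+2^h\le2^{h-1}W$. ∎

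## 3. Complexity Analysis

We begin with the upper bound.

**Theorem 1.** *For every closed convex $\Omega\subseteq R^n$ and $x_0\in\Omega$, there is a deterministic method that finds a stationary point of each admissible $f$ within $48\,T\,2^{-\xi^{1/3}/8}$ queries.*

*Proof.* Let $P_0$ query $x$ and halt if $x$ is stationary. Otherwise let it take a step that violates the inequality in Definition 1. By (5), $P_0$ is a $(\delta,\varepsilon,8)$-procedure.

Put $J=\lfloor\xi^{1/3}/8\rfloor$. If $J=0$, repeating $P_0$ takes at most $T+1$ queries, which is enough. If $J\ge1$, put $\eta=\varepsilon/(2J)$ and $h=\lceil640J^2\kappa^2\rceil$. Applying Lemma 2 $J$ times gives a

$$(2^{Jh}\delta,\ \varepsilon/2,\ 8\cdot2^{Jh-J})\text{-procedure}.$$

Moreover $Jh\le641J^3\kappa^2\le\frac{641}{512}\ln T\le\log_2T$. When this procedure is repeated from $x_0$, it halts within $2T2^{-Jh}+1\le3T2^{-Jh}$ calls. The number of queries is at most $24\,T\,2^{-J}$, which gives the result. ∎

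The main result is the lower bound.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $T,\kappa\ge1$, the following holds in some dimension $O(T^4)$, with no constraints and $x_0=0$. For every randomized method there is an admissible $f$ on which, with probability at least $3/4$, the method needs at least*

$$c\,T^{1-C/\kappa^2}=c\,Te^{-C\xi}$$

*queries to reach a stationary point.*

We follow the scheme of [15], in which a function reveals its coordinates one at a time and is hidden by a random rotation. Two new constructions are needed. Lemmas 3 and 4 give an arbitrarily long chain whose Lipschitz constant does not grow with its length. Lemma 5 prevents the sets $\partial_rf(x)$ with large $r$ from revealing the rotation.

Fix integers $p,m\ge1$. For $\gamma\in R^m$, let $\gamma^{>t}$ be the vector obtained by setting its first $t$ coordinates to zero. We first construct a path which, over every time interval, moves substantially in coordinates not used before. Its square root weights resemble those in the square root factorization of the triangular matrix of ones; see [20].

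**Lemma 3.** *There are integers $0=a_0<a_1<\dots<a_m\le2m^{1+1/p^2}$ and nonnegative vectors $\gamma_0,\dots,\gamma_m\in R^m$ with $\gamma_t^{>t}=0$ such that*

$$\|\gamma_u-\gamma_t\|\le a_u-a_t\le8p\,\|\gamma_u^{>t}\|,\qquad0\le t<u\le m.\tag{8}$$

*Proof.* Put $b=2^{p^2}$ and $n_i(u)=\lfloor u/b^i\rfloor$. With $e_s$ the coordinate vectors, define

$$a_u=\sum_{i\ge0}(2b)^in_i(u),\qquad 
\gamma_u=\sum_{i\ge0}\frac{(2b)^i}{\sqrt2\,p}\sum_{l=1}^{n_i(u)}\sqrt{\min\{b,\ n_i(u)-l+1\}}\;e_{lb^i}.$$

The $a_u$ increase strictly, $\gamma_u^{>u}=0$, and $a_m\le m\sum_{i\le\log_bm}2^i\le2m^{1+1/p^2}$.

Consider the passage from $u-1$ to $u$. The $i$th summands change only if $b^i$ divides $u$. The summand of $a_u$ then grows by $(2b)^i$. That of $\gamma_u$ changes by a vector of norm at most $(2b)^i$, because

$$\sum_{l=1}^b(\sqrt l-\sqrt{l-1})^2\le\sum_{l=1}^b\frac1l\le2p^2.$$

The triangle inequality gives the left side of (8).

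For the right side, take the largest $i$ with $\nu:=n_i(u)-n_i(t)\ge1$. Then $\nu<b$. For $j\le i$ we have $b^jn_j(u)<b^i(n_i(u)+1)$ and $b^jn_j(t)\ge b^in_i(t)$. Hence

$$a_u-a_t\le\sum_{j\le i}2^j(\nu+1)b^i\le4\nu(2b)^i.$$

The coordinates $lb^i$ with $n_i(t)<l\le n_i(u)$ exceed $t$. Since all summands of $\gamma_u$ are nonnegative,

$$\|\gamma_u^{>t}\|^2\ge\frac{(2b)^{2i}}{2p^2}(1+\dots+\nu)\ge\frac{(2b)^{2i}\nu^2}{4p^2}.$$

The last two inequalities give the right side of (8). ∎

From now on put

$$K=256p,\qquad\ell=Km,\qquad A_t=48Ka_t,\qquad A=A_m.$$

We shall often use the following fact. If $a\ne0$ and $\|a'-a\|\le\|a\|/2$, then $a'\ne0$ and the angle between the two vectors is at most $\pi/6$. In particular,

$$\langle a,a'\rangle\ge\tfrac34\|a\|\,\|a'\|.\tag{9}$$

**Lemma 4.** *There is a $3K$-Lipschitz function $g:R^\ell\to R$ with the following properties.*

*(a) If $|w_i|\le1$ for all $i\ge j$, then $g(w)=g(w_1,\dots,w_j,0,\dots,0)$.*

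*(b) $g(0)\le0$, and $g\ge-A$ everywhere.*

*(c) $\langle v,w\rangle\ge-3A$ for all $w$ and all $v\in\partial g(w)$.*

*(d) If $w_\ell\le1$, there is $d$ with $\|d\|\le1$ such that $\langle v,d\rangle\le-1/8$ whenever $v\in\partial g(w')$ and $\|w'-w\|<1/2$.*

*Proof.* Split $w$ into $m$ consecutive blocks of length $K$. Call the last coordinate of block $s$ its *register*, and denote it by $z_s$. Thus $z_m=w_\ell$. Put

$$\alpha(r)=\min\{(r-1)_+,1\},\qquad\beta(r)=\min\{(r+4)_+,8\}.$$

For $0\le t<m$, let $(y_1,\dots,y_K)$ be block $t+1$ and define

$$\psi_t(w)=\beta(y_1)+\sum_{i=2}^K\alpha(y_{i-1})\beta(y_i).$$

This is a simplified form of the chain in [15]. Put $\psi_m=0$. We have $0\le\psi_t\le8K$. Each partial derivative lies in $[0,9]$ and vanishes when its variable exceeds $4$. So $\psi_t$ has Lipschitz constant at most $9\sqrt K\le K$.

Let $\Gamma_t\in R^\ell$ have the entry $1+6K(\gamma_t)_s$ at each register $s\le t$, and the entry $-1$ at every other coordinate. For $t<u$, Lemma 3 gives $A_u-A_t\ge48K$ and

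$$\|\Gamma_u-\Gamma_t\|\le6K(a_u-a_t)+2\sqrt{u-t}\le\tfrac14(A_u-A_t),\tag{10}$$

$$K\,\|6K\gamma_u^{>t}\|\ge4(A_u-A_t).\tag{11}$$

Let $\pi_t(w)\in R^\ell$ have the entry $(z_s-1)_+$ at each register $s>t$, and zeros elsewhere. Put

$$q_t(w)=(\Gamma_t-w)_+,\qquad R_t=\|\pi_t\|,\qquad D_t=\|q_t\|.$$

Define

$$\tau_t=A_t+\psi_t+KR_t-D_t,\qquad\tau=\min_{0\le t\le m}\tau_t,\qquad g=-\tau.\tag{12}$$

Each $\tau_t$ is $3K$-Lipschitz, and so is $g$. By (10), $|D_u-D_t|\le\frac14(A_u-A_t)$ for $t<u$.

Call a point *smooth* if $\tau$ and all the functions $\psi_t,R_t,D_t$ are differentiable there. Almost every point is smooth, so it suffices to prove (c) and (d) for gradients at smooth points. At a smooth point,

$$\nabla\tau_t=\nabla\psi_t+K\frac{\pi_t}{R_t}+\frac{q_t}{D_t},\tag{13}$$

where a fraction with zero denominator is read as zero. Also $\nabla\tau=\nabla\tau_t$ for each $t$ attaining the minimum. All three vectors in (13) are nonnegative.

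*Proof of (a) and (b).* Let coordinate $j$ lie in block $t+1$, and suppose $|w_i|\le1$ for $i\ge j$. Then $R_t=0$. For $u>t$,

$$\tau_u-\tau_t\ge\tfrac34(A_u-A_t)-8K>0,$$

so $\tau=\min_{s\le t}\tau_s$. For $s\le t$, the coordinates $i\ge j$ contribute nothing to $R_s$ or $D_s$. Every term of $\psi_s$ that contains a coordinate beyond $j$ has a vanishing factor $\alpha$. This proves (a). Taking $j=1$ gives $\tau(0)=\tau_0(0)=4$. Finally $\tau\le\tau_m\le A$ everywhere, which proves (b).

*Proof of (c).* Let $w$ be smooth and let $t$ attain the minimum. Then $\langle\nabla\psi_t,w\rangle\le36K$ and $\langle\pi_t/R_t,w\rangle\le R_t+\sqrt m$. Since $\Gamma_0\le0\le q_t$,

$$\langle q_t,w\rangle=\langle q_t,\Gamma_t\rangle-D_t^2\le D_t\|\Gamma_t-\Gamma_0\|-D_t^2.$$

So $\langle q_t/D_t,w\rangle\le A/4-D_t$. We also have $KR_t-D_t\le\tau\le A$ and $A\ge48Km$. Therefore

$$\langle\nabla\tau,w\rangle\le36K+K\sqrt m+A/4+A\le3A.$$

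*Proof of (d).* Fix $w$ with $z_m\le1$. Functions written without an argument are evaluated at $w$. Let

$$I=\{t:\tau_t\le\tau+3K\},\qquad t_0=\min I,\qquad u=\max I.$$

On $B(w,1/2)$, only indices in $I$ can attain the minimum in (12). For $t\in I$ with $t<u$, (12) gives

$$|K(R_t-R_u)-(A_u-A_t)|\le3K+8K+\tfrac14(A_u-A_t).$$

Hence, for all $t\in I$,

$$\tfrac12(A_u-A_t)\le K(R_t-R_u)\le\tfrac32(A_u-A_t).\tag{14}$$

For $s\le u$, the number $6K(\gamma_u)_s$ is at most $(z_s-1)_+$ plus the entry of $q_u$ at register $s$. Thus $\|6K\gamma_u^{>t_0}\|\le R_{t_0}+D_u$. With (11) and (14), this gives $R_{t_0}-R_u\le\frac38(R_{t_0}+D_u)$, and so

$$R_{t_0}\le2R_u+D_u.\tag{15}$$

Say that a nonnegative vector $d'$ *serves* $t$ if $\langle\nabla\tau_t(w'),d'\rangle\ge1/4$ at every smooth $w'$ with $\|w'-w\|<1/2$. We shall find nonnegative $d_1,d_2$ of norm at most one such that each $t\in I$ is served by one of them. Since the gradients (13) are nonnegative, $d=(d_1+d_2)/2$ then proves (d).

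Take $d_1=\pi_{t_0}/R_{t_0}$. It serves every $t\in I$ for which

$$R_t\ge1\quad\text{and}\quad2KR_t\ge R_{t_0}.\tag{16}$$

Indeed, $\|\pi_t(w')-\pi_t\|\le1/2\le R_t/2$, so (9) gives

$$\langle\nabla\tau_t(w'),d_1\rangle\ge K\frac{\langle\pi_t(w'),\pi_t\rangle}{R_t(w')R_{t_0}}\ge\frac{3KR_t}{4R_{t_0}}\ge\frac14.$$

If $t\in I$ and $A_u-A_t>D_u$, then $t<u$. By (14) and (15), $R_t\ge24$ and $2KR_t\ge2KR_u+D_u\ge R_{t_0}$. So $d_1$ serves $t$. It remains to serve the set

$$I'=\{t\in I:A_u-A_t\le D_u\}.$$

Suppose first that $D_u\ge2$, and take $d_2=q_u/D_u$. For $t\in I'$, (10) gives

$$\|q_t(w')-q_u\|\le D_u/4+1/2\le D_u/2.$$

By (9) and (13), $d_2$ serves $t$.

Suppose now that $D_u<2$. Then $I'=\{u\}$, and every coordinate of $w$ exceeds $-3$. Also $u<m$, because $z_m\le1$ and (11) give $D_m\ge6K(\gamma_m)_m\ge192$.

If all coordinates of block $u+1$ are at least $3$, then $R_u\ge2>D_u$. By (15), condition (16) holds for $t=u$, and we take $d_2=0$.

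Otherwise let $j$ be the first coordinate of that block with $w_j<3$. On $B(w,1/2)$ we have $|w'_j|<4$, and $\alpha(w'_{j-1})=1$ unless $j$ begins the block. Hence the $j$th partial derivative of $\psi_u$ is at least $1$, and $d_2=e_j$ serves $u$. ∎

The next lemma adds one variable and many small peaks. The peaks make all Goldstein subdifferentials of large radius equal, without creating stationary points. Put $\mu=1/30$.

**Lemma 5.** *Fix $n$ and $\Lambda>0$. To each $\Lambda$-Lipschitz $G:R^n\to R$ one can assign a $5\Lambda$-Lipschitz function $G^\sharp:R^n\times R\to R$ with the following properties.*

*(a) $G^\sharp(0,0)=G(0)$ and $G^\sharp(x,y)\ge G(x)+\omega(y)$, where $\omega\ge0$ is independent of $G$ and tends to infinity as $|y|\to\infty$.*

*(b) $\operatorname{dist}(0,\partial_\mu G^\sharp(x,y))\ge\min\{\Lambda,\operatorname{dist}(0,\partial_\mu G(x))\}$.*

*(c) For $\delta=\mu$, the answer to a query of $G^\sharp$ at $(x,y)$ depends on $G$ only through its restriction to $B(x,1/2)$.*

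*Proof.* Let $\omega$ be even, with $\omega(0)=0$, and affine between consecutive multiples of $8\mu$. On the positive axis let its slopes repeat the pattern $3\Lambda,3\Lambda,-3\Lambda$. Any three consecutive intervals of the whole line then carry slopes of both signs. Put

$$\mathcal C=(\mu n^{-1/2}\mathbb Z)^n\times(4\mu+8\mu\mathbb Z).$$

Writing $X=(x,y)$ and $\zeta=(\zeta',\zeta'')$, define

$$H(X)=\max\Big\{G(x),\ \sup_{\zeta\in\mathcal C}\big[G(\zeta')+\Lambda\mu-2\Lambda\|X-\zeta\|\big]\Big\},\qquad G^\sharp(X)=H(X)+\omega(y).$$

The function $H$ is $2\Lambda$-Lipschitz. The term of $\zeta$ is at most $G(x)+\Lambda\mu-\Lambda\|X-\zeta\|$, so it can exceed $G(x)$ only if $\|X-\zeta\|<\mu$. This gives the Lipschitz bound and (a).

If $y$ is within $5\mu/2$ of $4\mu+8\mu\mathbb Z$, then $\omega$ is affine on $[y-3\mu/2,y+3\mu/2]$. The last components of the vectors in $\partial_\mu G^\sharp(X)$ then have modulus at least $3\Lambda-2\Lambda$. Otherwise $G^\sharp=G+\omega$ on $B(X,3\mu/2)$. The first $n$ components of each such vector then form an element of $\partial_\mu G(x)$. This proves (b).

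At $\zeta\in\mathcal C$, the term of $\zeta$ exceeds $G(\zeta')$ by $\Lambda\mu$. It exceeds the term of any other $\hat\zeta$ by at least $\Lambda\|\zeta-\hat\zeta\|$. So it equals $H$ near $\zeta$, and

$$\partial G^\sharp(\zeta)=B\big((0,\pm3\Lambda),2\Lambda\big),$$

with the sign of $\omega'(\zeta'')$. Let $S$ be the convex hull of these two balls. By the sum rule, every subgradient of $G^\sharp$ lies in $S$. Every ball of radius $13\mu$ contains points of $\mathcal C$ of both signs. Hence $\partial_rG^\sharp(X)=S$ for all $r\ge13\mu$.

The rest of the answer is determined by $G^\sharp$ on $B(X,13\mu)$, and therefore by $G$ on $B(x,14\mu)$. Since $14\mu<1/2$, (c) follows. ∎

*Proof of Theorem 2.* Put

$$Z=600A,\qquad n=\ell+16\ell^2(2Z+1)^2.$$

For an $n\times\ell$ matrix $U$ with orthonormal columns $U_1,\dots,U_\ell$, define

$$G(x)=\max\{g(U^\top x),\ 6K(\|x\|-Z)\}.\tag{17}$$

Since $g(w)\le3K\|w\|$, the second term attains the maximum when $\|x\|\ge2Z$. Apply Lemma 5 with $\Lambda=6K$. Then $G^\sharp$ is $30K$-Lipschitz and $G^\sharp(0)-\inf G^\sharp\le A$. Each of its level sets lies in a ball independent of $U$.

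We first show that

$$\operatorname{dist}(0,\partial_\mu G(x))\ge\tfrac1{48}\quad\text{if }\ \|x\|>2Z+1\ \text{ or }\ \langle U_\ell,x\rangle\le1.\tag{18}$$

If $\|x\|>2Z+1$, the gradients at $x'\in B(x,\mu)$ are $6Kx'/\|x'\|$, and (9) gives the claim. Otherwise take $d$ from Lemma 4(d) at $w=U^\top x$. If $\|x\|\le Z/4$, the second term of (17) is below $-A$ on $B(x,1)$. Every element of $\partial_\mu G(x)$ then has inner product at most $-1/8$ with $Ud$.

If $\|x\|>Z/4$, put $e=Ud-2x/\|x\|$, so that $\|e\|\le3$. Let $x'\in B(x,\mu)$ and $v\in\partial g(U^\top x')$. Lemma 4(c) gives $\langle Uv,x\rangle\ge-3A-3K\mu\ge-4A$. Hence

$$\langle Uv,e\rangle\le-\frac18+\frac{8A}{150A}\le-\frac1{16}.$$

By (9), also $\langle6Kx'/\|x'\|,e\rangle\le-3K$. The maximum and chain rules now give (18).

Next choose $U$ uniformly at random. Fix a method for $\delta=\mu$ and fix its seed. Define $G_j$ by (17) with $g(w)$ replaced by $g(w_1,\dots,w_j,0,\dots,0)$. It is $6K$-Lipschitz and depends only on $U_1,\dots,U_j$.

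Consider an auxiliary run in which the $j$th query is answered for $G_j^\sharp$. If the method is undefined on the resulting history, let it query the origin. The $j$th query $(x^j,y^j)$ of this run depends only on $U_1,\dots,U_{j-1}$. Let $\mathcal E$ be the event that

$$|\langle U_i,x^j\rangle|\le\tfrac12\quad\text{for all }j\le i\le\ell\text{ with }\|x^j\|\le2Z+1.$$

Given $U_1,\dots,U_{j-1}$, each $U_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j+1$. So when $\|x^j\|\le2Z+1$, the conditional mean of $\langle U_i,x^j\rangle^2$ is at most $1/(16\ell^2)$. Markov's inequality and a union bound give $\Pr(\mathcal E)\ge3/4$.

On $\mathcal E$ we have $G=G_j$ on $B(x^j,1/2)$ for every $j\le\ell$. If $\|x^j\|\le2Z+1$, this follows from Lemma 4(a). Otherwise both functions equal the second term of (17). By Lemma 5(c) and induction on $j$, the first $\ell$ queries of the true run on $G^\sharp$ coincide with those of the auxiliary run. By (18) and Lemma 5(b),

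$$\operatorname{dist}(0,\partial_\mu G^\sharp(x^j,y^j))\ge\tfrac1{48},\qquad j=1,\dots,\ell.\tag{19}$$

Averaging over the seed, we find a fixed $U$ for which the true run satisfies (19) with probability at least $3/4$.

Now put

$$f(X)=1500\,\delta\varepsilon\;G^\sharp\big(X/(30\delta)\big).$$

Queries of $f$ with radius $\delta$ correspond to queries of $G^\sharp$ with radius $\mu$, and subgradients are multiplied by $50\varepsilon$. So (19) says that none of the first $\ell$ queries is stationary for $f$. The Lipschitz constant of $f$ is at most $1500K\varepsilon$, and its gap is at most $1500\,\delta\varepsilon A$. With $C_0=4\cdot10^7$, Lemma 3 shows that $f$ is admissible if

$$\kappa\ge C_0p\quad\text{and}\quad T\ge C_0\,p\,m^{1+1/p^2}.\tag{20}$$

In that case $\ell\le A\le T$, so the dimension $n+1$ is $O(T^4)$.

It remains to choose $p$ and $m$. Take $c=1/C_0$ and $C=4C_0^2$. If $\min\{\kappa,T\}<C_0$, then $cT^{1-C/\kappa^2}\le1$ and there is nothing to prove. Otherwise put

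$$p=\Big\lfloor\frac{\min\{\kappa,T\}}{C_0}\Big\rfloor,\qquad V=\frac T{C_0p}\ge1,\qquad m=\lfloor V^{1-1/p^2}\rfloor.$$

Then (20) holds, and $\ell=256pm\ge128\,c\,T\,V^{-1/p^2}$. If $T\le\kappa$, then $V<2$. If $T>\kappa$, then $p\ge\kappa/(2C_0)$ and $V\le T$. In both cases $\ell\ge cT^{1-C/\kappa^2}$. ∎

Theorems 1 and 2 together give (3), and hence the threshold.

**Corollary 1.** *Along any family of parameters with $T,\kappa\ge1$, we have $N^*=\Theta(T)$ if and only if $\ln T=O(\kappa^2)$. In that range, the order in Lemma 1 is the best dimension-free order for all versions of Algorithm 1 that use only the answers at $x_0$ and at the trial points. This holds whether or not $\{B_k\}$ and $\{M_k\}$ are bounded.*

*Proof.* By (3), $N^*/T$ is at most $48$, and it is bounded away from zero exactly when $\xi$ is bounded. Algorithm 1 makes one query per iteration. The initial level sets in the proof of Theorem 2 lie in a ball independent of $U$, so one $\Delta_0$ is valid for all of them. ∎

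The results also apply to ordinary first order methods. For this we quote the randomized routine of D. Davis et al. [10]. Given an $L$-Lipschitz $f:R^n\to R$ and a point $x$, it uses an expected $O(\kappa^2)$ evaluations of $f$ and of $\nabla f$ at points of differentiability. It returns $v\in\partial_\delta f(x)$ such that either $\|v\|\le\varepsilon$ or

$$f(x-\delta v/\|v\|)\le f(x)-\delta\|v\|/4.$$

**Corollary 2.** *Let $\Omega=R^n$. A randomized method finds a stationary point of each admissible $f$ with an expected number*

$$O\Big(\frac{FL^2}{\delta\varepsilon^3}\,2^{-\xi^{1/3}/21}\Big)$$

*of function and gradient evaluations. For fixed $L$, $F$ and $\varepsilon\le L$, as $\delta\to0$, the dimension-free randomized first order complexity is $o(\delta^{-1})$ and $\Omega(\delta^{-1+C\varepsilon^2/L^2})$.*

*Proof.* Use the quoted routine as $P_0$ in the proof of Theorem 1, counting each call as one query. It either certifies stationarity or decreases $f$ by $\delta\varepsilon/4$. Algorithm 2 otherwise needs only function values. The proof therefore applies with $4T$ and $4\kappa$ in place of $T$ and $\kappa$, which replaces $\xi$ by a number at least $\xi/16$. Each call has conditional expected cost $O(\kappa^2)$, and $8\cdot16^{1/3}<21$. This gives the upper bound. The lower bound follows from Theorem 2, since a query determines the value of $f$ and its gradient where it exists. ∎

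In particular, a first order lower bound of order $FL^2/(\delta\varepsilon^3)$ must restrict either $\delta$ or the class of methods. We do not know whether, for fixed small $\varepsilon/L$, the complexity is $\delta^{-1+o(1)}$ or has a smaller exponent.
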